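# Faster Algorithms and a Conditional Quadratic Lower Bound for Stochastic Constant Capacitated Lot-Sizing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lot-sizing with a constant capacity is a basic model in production planning. We study its stochastic version on a scenario tree with $n$ nodes and $T$ periods, with setup costs and linear production, holding and backlogging costs. Guan solved this problem in $\mathcal O(n^2T\log n)$ time. We develop an algorithm that runs in $\mathcal O(n^2\log^4 n)$ time on every tree, provided that backlogging is forbidden or the average node demand is at most a constant multiple of the capacity. With backlogging and arbitrary demands, it runs in $\mathcal O(n^2\min\{\sqrt T,n^{1/4}\}\log^4 n)$ time. We then prove that, under the Strong Exponential Time Hypothesis, no algorithm runs in $\mathcal O(n^{2-\epsilon})$ time. This holds with or without backlogging, even if no demand exceeds the capacity. Under that hypothesis, the exponent 2 is therefore optimal in the first two cases.

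*Key words:* lot-sizing; dynamic programming; stochastic programming; computational complexity

*MSC2020 subject classification:* Primary: 90C39, 90C15; Secondary: 90B05, 68Q17

---

## 1. Introduction

The lot-sizing problem of Wagner and Whitin [21] asks when and how much to produce over $T$ periods so as to balance setup, production and inventory costs. Without capacities it can be solved in $\mathcal O(T\log T)$ time (see, e.g., Aggarwal and Park [2]), and with arbitrary capacities it is $\mathcal{NP}$-hard (Bitran and Yanasse [5]). For a constant capacity, Florian and Klein [9] gave an $\mathcal O(T^4)$ algorithm. Van Hoesel and Wagelmans [19] reduced the bound to $\mathcal O(T^3)$, and Van Vyve [20] obtained the same bound with backlogging. Recent generalizations include the production grids of Mehiri et al. [16] and the matrix searching algorithms of Papadopoulos [17].

When demands and costs are uncertain, the sequence of periods becomes a scenario tree with $n$ nodes. Guan and Miller [13] solved the uncapacitated problem in polynomial time, and Di Summa and Wolsey [8] studied valid inequalities for the constant capacity case. For the stochastic constant capacitated lot-sizing problem (SCCLS) with backlogging, Guan [11] developed an $\mathcal O(n^2T\log n)$ algorithm, which Guan and Liu [12] extended to inventory bounds. To our knowledge, this is the best published bound for general trees. The algorithm tabulates order $nT$ states at every node, so its table has cubic size on deep trees.

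In this paper we ask how much of this work is necessary. Let $\mu$ be the capacity and $\bar d$ the unweighted average of the node demands. For the cost structure of [11], we prove the following.

1. SCCLS with backlogging can be solved in $\mathcal O(\sigma n^2\log^4 n)$ time on every tree, where $\sigma=\min\{1+\bar d/\mu,\sqrt T,n^{1/4}\}$. Without backlogging, the time is $\mathcal O(n^2\log^4n)$ for arbitrary demands.
2. An $\mathcal O(n^{2-\epsilon})$ algorithm would refute the Strong Exponential Time Hypothesis (SETH) of Impagliazzo and Paturi [15]. This holds with or without backlogging, even if all demands are at most $\mu$ and $T=\mathcal O(\sqrt n)$.

Under SETH, these results determine the exponent of SCCLS without backlogging, and with backlogging when $\bar d=\mathcal O(\mu)$. SETH is not among the hypotheses recently refuted in [3].

The algorithm carries an arbitrary value function across many periods at once, in time nearly linear in the size of one table. For all-or-nothing production this is the familiar convolution with a convex sequence (see, e.g., Axiotis and Tzamos [4]). Our contribution is to handle partial batches, whose cost is not convex. We combine this step with the heavy paths of Sleator and Tarjan [18]. The term $n^{1/4}$ comes from a proximity bound in the tradition of Cook et al. [6] and Hochbaum and Shanthikumar [14]; Cslovjecsek et al. [7] use proximity for general multistage integer programs. The lower bound starts from the reduction of satisfiability to orthogonal vectors due to Williams [22].

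Section 2 gives the formulation and three properties of optimal solutions. Section 3 develops the convolution algorithm, and Section 4 applies it to scenario trees. Section 5 proves the lower bound, and Section 6 concludes.

## 2. Notation and a Mathematical Formulation

Let $\mathcal V$ be the node set of the tree, with root 1. Node $i$ has parent $i^-$, children $\mathcal C(i)$, and descendants $\mathcal V(i)$, including itself. Its demand is $d_i$ and its production is $x_i$. We write $D_i$ and $X_i$ for the total demand and production on the path from the root to $i$, and set $D_{1^-}=X_{1^-}=0$. SCCLS is the problem

$$
\min\ \sum_{i\in\mathcal V}\big(c_i(x_i)+f_i(X_i)\big)\quad\text{s.t.}\quad 0\le x_i=X_i-X_{i^-}\le\mu\quad\forall\, i\in\mathcal V. \tag{1}
$$

Here $c_i(0)=0$ and $c_i(x)=\beta_i+\alpha_ix$ for $x>0$. The function $f_i(X)$ equals $h_i(X-D_i)$ if $X\ge D_i$, and $b_i(D_i-X)$ otherwise. All parameters are nonnegative, and the costs include the node probabilities. Setting every $b_i=+\infty$ forbids backlogging.

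We assume that (1) is feasible, which can be tested by producing at capacity everywhere. The objective is lower semicontinuous, so the optimal solutions form a nonempty compact set. Running times count arithmetic operations, roundings and comparisons.

The optimal cost on $\mathcal V(i)$, given $X_{i^-}=X$, satisfies

$$
\mathcal H_i(X)=\min_{X\le Y\le X+\mu}\Big\{c_i(Y-X)+f_i(Y)+\sum_{\ell\in\mathcal C(i)}\mathcal H_\ell(Y)\Big\}. \tag{2}
$$

Except in Section 5, we scale so that $\mu=1$, and $\gamma_i=\beta_i+\alpha_i$ denotes the cost of a full batch. We call $\lfloor X\rfloor$ the *level* of $X$ and $X-\lfloor X\rfloor$ its *residue*. Let $R$ consist of 0 and the residues of all $D_i$, and let $\Gamma=\mathbb Z+R$. Each level contains at most $n+1$ points of $\Gamma$. The first proposition is a form of Guan's production path property [11].

**PROPOSITION 2.1** *For every optimal solution $X$, there is an optimal solution $X^*$ with $X_i^*\in\Gamma$ and $\lfloor X_i\rfloor\le X_i^*\le\lceil X_i\rceil$ for all $i$.*

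PROOF. Suppose that $X$ uses a residue $r\notin R$. Move all $X_i$ with residue $r$ together, letting $r$ range between its two neighbors among $R\cup\{1\}$ and the other residues in use. A production quantity that changes is never an integer in the interior of this range, so it stays in $[0,1]$. Each affected $f_i$ is affine on the range, and each $c_i$ is concave on $[0,1]$. Hence an endpoint is also optimal, and it uses fewer residues outside $R$. Repeating this step proves the claim. □

**PROPOSITION 2.2** *Without backlogging, we may assume after $\mathcal O(n)$ preprocessing that $d_i\le 1$ for all $i$.*

PROOF. From the leaves upward, let $D_i'$ be the maximum of $D_i$ and the numbers $D'_\ell-1$, $\ell\in\mathcal C(i)$. From the root downward, let $D_i''=\max\{D_i',D''_{i^-}\}$, with $D''_{1^-}=0$. Every feasible solution satisfies $X_i\ge D_i''\ge D_i$. Replacing $D$ by $D''$ therefore preserves the feasible set and changes the objective by a constant. Finally, $0\le D_i''-D''_{i^-}\le1$, where the upper bound at the root follows from feasibility. □

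The *relaxation* of (1) replaces $c_i(x)$ by $\gamma_ix$. Its value functions are convex and piecewise linear, and each use of (2) adds $\mathcal O(1)$ breakpoints to those of the children. It can thus be solved in $\mathcal O(n^2\log n)$ time by maintaining sorted lists of breakpoints.

**PROPOSITION 2.3** *(Proximity Property) For every optimal solution $\bar X$ of the relaxation, there is an optimal solution $X$ of (1) with $|X_i-\bar X_i|<4\lceil\sqrt n\rceil$ for all $i$.*

The proof is in Appendix A. This proposition is needed only for the term $n^{1/4}$ in our bound.

## 3. A Convolution Algorithm for Periods with Equal Capacities

Consider $m\le B\le 2n$ periods with setup costs $\beta_t\ge0$ and unit costs $\alpha_t$ of any sign. The least cost of producing $Q\in[0,m]$ in these periods is

$$
g(Q)=\min\Big\{\sum_{t=1}^m c_t(x_t):\ \sum_{t=1}^m x_t=Q,\ x\in[0,1]^m\Big\}.
$$

Given an arbitrary table $F$ on $\Gamma\cap[0,2B)$, we want to compute

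$$
\Phi(X)=\min\{g(Y-X)+F(Y):Y\in\Gamma,\ X\le Y\le X+m\}\qquad\forall\,X\in\Gamma\cap[0,B). \tag{3}
$$

We may assume $m\ge1$. We may also assume that $F$ is finite: replace $+\infty$ by a number so large that it is selected only when no finite entry is available.

### 3.1 A Monge property

Sort the periods so that $\gamma_1\le\dots\le\gamma_m$, and let $S_q=\gamma_1+\dots+\gamma_q$. For $Z\in\Gamma\cap[1,2B)$ and $1\le q\le m$, define

$$
W(Z,q)=\min_{Y\in\Gamma\cap(Z-1,Z]}\ \min_{1\le t\le m}\big\{\max(\gamma_t,\gamma_q)-\alpha_t(Z-Y)+F(Y)\big\}. \tag{4}
$$

**LEMMA 3.1** *All values in (3) can be obtained with $\mathcal O(Bn)$ evaluations of $W$ and $\mathcal O(Bn)$ other operations.*

PROOF. Let $Q=q-u$, where $q\geq 1$ is an integer and $0\le u<1$. By concavity, $g(Q)$ is attained at a vertex. Thus one period $t$ produces $1-u$, and the $q-1$ cheapest other periods produce full batches. The cost is $S_q-\alpha_tu$ if $t\le q$, and $S_{q-1}+\gamma_t-\alpha_tu$ otherwise. With $a_Z(q)=S_{q-1}+W(Z,q)$, it follows that

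$$
\Phi(X)=\min\Big\{F(X),\ \min_{1\le q\le m}a_{X+q}(q)\Big\}.
$$

When $q$ increases by one, each term of (4) increases by an amount in $[0,\gamma_{q+1}-\gamma_q]$. Hence, for every $Z$,

$$
\gamma_q\le a_Z(q+1)-a_Z(q)\le\gamma_{q+1}\qquad(1\le q<m).
$$

Extend $a_Z$ to all integers, with slope $-\Omega$ to the left of 1 and slope $\Omega$ to the right of $m$, where $\Omega$ is sufficiently large. Then, for every integer $q$,

$$
a_Z(q)-a_Z(q-1)\le a_{Z+1}(q+1)-a_{Z+1}(q). \tag{5}
$$

Fix $r\in R$. Consider the matrix $A(X,Z)=a_Z(Z-X)$ with rows $X=r,\dots,r+B-1$ and columns $Z=r+1,\dots,r+2B-1$. Inequality (5) reads

$$
A(X,Z)+A(X+1,Z+1)\le A(X,Z+1)+A(X+1,Z),
$$

so $A$ is a Monge matrix. The algorithm of Aggarwal et al. [1] finds all row minima of such a matrix with work and entry evaluations linear in the number of rows plus columns. For large $\Omega$, these minima satisfy $1\le Z-X\le m$. Repeating this for every $r\in R$ proves the lemma. □

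### 3.2 Evaluating $W$

**LEMMA 3.2** *After $\mathcal O(Bn\log^3n)$ preprocessing, each $W(Z,q)$ and a minimizing pair $(Y,t)$ can be found in $\mathcal O(\log^2n)$ time.*

PROOF. If $s<t$ and $\alpha_s\ge\alpha_t$, then period $s$ is at least as good as period $t$ in (4). We therefore keep only the *records*, that is, the periods whose unit cost exceeds that of all earlier periods. Along the records, $\alpha_t$ is strictly increasing. For each record $s$, store the breakpoints of

$$
\psi_s(u)=\min\{\gamma_t-\alpha_tu: t\ge s,\ t\text{ a record}\},\qquad u\in\mathbb R.
$$

This takes $\mathcal O(m^2)$ time, after which $\psi_s(u)$ can be evaluated in $\mathcal O(\log n)$ time. The right derivative of $\psi_s$ at $u$ is $-\alpha_{t(s,u)}$, where $t(s,u)$ is the largest minimizer. The index $t(s,u)$ is nondecreasing in both $s$ and $u$.

Build a balanced binary tree on the sorted points of $\Gamma\cap[0,2B)$. Each of its nodes represents a range $J$ of points. The set $\Gamma\cap(Z-1,Z]$ is a union of $\mathcal O(\log n)$ ranges, and the total size of all ranges is $\mathcal O(Bn\log n)$. It suffices to preprocess one range $J$ in $\mathcal O(|J|\log^2n)$ time so that its contribution to (4) can be found in $\mathcal O(\log n)$ time.

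Compute the lower convex hull of the points $(Y,F(Y))$, $Y\in J$. A binary search for each hull edge divides the records into $p\le|J|$ nonempty consecutive groups, such that one point $Y_j$ minimizes $F(Y)+\alpha_tY$ for all $t$ in group $j$. We have $Y_1>\dots>Y_p$. Let $s_j$ be the first record of group $j$, and put

$$
\theta_j(Z)=F(Y_j)+\psi_{s_j}(Z-Y_j),\qquad E_j(Z)=\min_{k\ge j}\theta_k(Z),\qquad E_{p+1}=+\infty.
$$

Consider a query $(Z,q)$. Among the records $t\le q$, the last one is best in (4), and its group identifies the best $Y\in J$. If there are records after $q$, let $s$ be the first of them, and let $j$ be its group. Their contribution is

$$
\min\{F(Y_j)+\psi_s(Z-Y_j),\ E_{j+1}(Z)\}. \tag{6}
$$

Indeed, (6) involves only pairs $(Y,t)$ with $Y\in J$ and $t\ge s$, and every record $t\geq s$ occurs with its best $Y$.

It remains to store the functions $E_j$ on $\Gamma\cap[1,2B)$. For $k>j$ we have $s_k>s_j$ and $Z-Y_k>Z-Y_j$. By the monotonicity of $t(s,u)$, the difference $\theta_k-\theta_j$ is nonincreasing. Hence so is $E_{j+1}-\theta_j$, and $E_j$ arises from $E_{j+1}$ by substituting $\theta_j$ on an initial interval.

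We can therefore use a stack of curves, as in Galil and Giancarlo [10]. Each entry holds a curve and the last grid point of its interval, with the leftmost interval on top. To insert $\theta_j$, pop entries as long as $\theta_j$ is at most the top curve at its last point. Then locate the crossing by binary search, and push $\theta_j$ if its interval is nonempty. Inserting $\theta_p,\dots,\theta_1$ takes $\mathcal O(p\log^2n)$ time.

Entries are never altered, so a linked stack retains all its versions. Give each entry pointers to the entries $1,2,4,\dots$ places below it. Any $E_j(Z)$ can then be evaluated in $\mathcal O(\log n)$ time. □

The two lemmas give the following result.

**THEOREM 3.1** *For every table $F$, the values (3) and their minimizers can be computed in $\mathcal O(Bn\log^3n)$ time.*

## 4. A Dynamic Programming Algorithm for SCCLS

Theorem 3.1 applies wherever inventory costs are affine. This is so in a part of the tree whenever cumulative production is far from all cumulative demands of that part. We treat those states by convolution and subdivide the part only for the remaining states.

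### 4.1 Windows and clusters

By Propositions 2.1 and 2.3, we can compute an interval $I_v$ for each node $v$, of length at most

$$
K=\min\{T,\ 8\lceil\sqrt n\rceil+2\},
$$

such that some optimal solution $X^*\in\Gamma^{\mathcal V}$ has $X^*_{v^-}\in I_v$ for all $v$. The intervals are either all equal to $[0,T]$ or centered at $\bar X_{v^-}$. Fix $X^*$ for the analysis.

Insert dummy nodes, with no demand, cost or production, so that each node has at most two children. Windows are defined for them in the same way. The tree now has fewer than $2n$ nodes. At each non-leaf node, call one child with the largest subtree *heavy*, and the other child, if any, *light*. The edges to heavy children partition the nodes into *heavy paths*. A downward path contains at most $\log_2(2n)$ light children.

A *segment* $P$ is a sequence of consecutive nodes of a heavy path. Let $v$ be its first node and $u$ the heavy child of its last node. Its *cluster* is $\mathcal K(P)=\mathcal V(v)\setminus\mathcal V(u)$. If $P$ ends at a leaf, we regard $u$ as a fictitious child with $\mathcal V(u)=\emptyset$ and value function zero. Let $\Delta(P)$ be the total demand of the cluster. Then $D_v\le D_i\le D_v+\Delta(P)$ for all $i\in\mathcal K(P)$.

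### 4.2 Algorithm and computational complexity analysis

The procedure $\mathrm{Eval}(P,\Lambda,F)$ receives a segment, a set $\Lambda$ of levels, and a table $F$ of values for $u$. It returns a table for $v$ on points of $\Gamma$ with level in $\Lambda$. Missing entries count as $+\infty$. An empty segment returns $F$. Otherwise, let $B=|\mathcal K(P)|$ and proceed as follows.

**Step 1: Classify the levels.** Delete from $\Lambda$ each level $k$ for which $[k,k+1)$ misses $I_v$. Cut the real line into *tiles* $[jB,(j+1)B)$. Call such a tile *near* if $[jB,(j+2)B]$ contains some $D_i$ with $i\in\mathcal K(P)$, and *far* otherwise.

**Step 2: Solve each far tile that meets $\Lambda$.** If $X=X_{v^-}$ lies in this tile, then $X_i\in[jB,(j+2)B)$ for all $i\in\mathcal K(P)$. On this range each $f_i$ is either identically $+\infty$ or of the form $\lambda_iX_i+\kappa_i$. If some $f_i$ is infinite, return $+\infty$ on the tile. Otherwise the cost of the cluster is

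$$
\sum_{i\in\mathcal K(P)}(\lambda_iX+\kappa_i)+\sum_{i\in\mathcal K(P)}\Big(c_i(x_i)+x_i\sum_{k\in\mathcal V(i)\cap\mathcal K(P)}\lambda_k\Big).
$$

Thus the inventory costs only add an affine function of $X$ and modify the unit costs. Each non-dummy node outside $P$ independently takes the cheaper of $x_i=0$ and $x_i=1$. The non-dummy nodes of $P$, together with $F$, form a translate of problem (3). Solve it by Theorem 3.1.

**Step 3: Split the segment.** Let $\Lambda'$ be the levels of $\Lambda$ in near tiles, and let $\Lambda^+=\Lambda'+\{0,\dots,B\}$. If $\Lambda'$ is empty, stop. Otherwise write $P=(P_1,w,P_2)$, choosing the node $w$ so that the clusters of $P_1$ and $P_2$ have at most $B/2$ nodes each.

**Step 4: Evaluate the children of $w$.** Call $\mathrm{Eval}(P_2,\Lambda^+,F)$. If $w$ has a light child, with heavy path $P_3$, also call $\mathrm{Eval}(P_3,\Lambda^+,0)$.

**Step 5: Evaluate $w$ and $P_1$.** Obtain a table $F_w$ on the levels $\Lambda^+$ from (2), restricted to $Y\in\Gamma$. This is a sliding-window minimum, or just a sum if $w$ is a dummy node. The call $\mathrm{Eval}(P_1,\Lambda',F_w)$ supplies the output on $\Lambda'$.

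The algorithm calls Eval on the heavy path of the root, with $\Lambda=\{0\}$ and $F=0$.

**PROPOSITION 4.1** *The entry returned at $X=0$ is the optimal value of (1).*

PROOF. Steps 2 and 5 minimize over feasible decisions only. Hence every finite entry is the cost of a feasible plan on the corresponding subtree.

For the converse, let $z_i$ be the cost of $X^*$ on $\mathcal V(i)$. We show by induction on $B$ that if $\lfloor X^*_{v^-}\rfloor\in\Lambda$ and $F(X^*_{u^-})\le z_u$, then the output at $X^*_{v^-}$ is at most $z_v$. Step 1 does not delete this level. If its tile is far, Step 2 minimizes over all plans on the cluster that end in $\Gamma$, and $X^*$ is one of them. If its tile is near, the levels of $X^*_{w^-}$ and $X^*_w$ lie in $\Lambda^+$. The induction hypothesis for Step 4 and equation (2) then give $F_w(X^*_{w^-})\le z_w$. The hypothesis for $P_1$ completes the induction. □

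We now bound the work. Consider a call with cluster size $B$, and let $\nu$ be the number of near tiles that meet $\Lambda$ after Step 1. Each $D_i$ makes at most three tiles near. All $D_i$ of the cluster lie in an interval of length $\Delta(P)$, and all tiles counted by $\nu$ meet $I_v$. Since $\min\{B^2,K\}\le B\sqrt K$, we obtain

$$
\nu B=\mathcal O\big(\min\{B^2,\ B+\Delta(P),\ B+K\}\big)=\mathcal O\big(B+\min\{\Delta(P),B\sqrt K\}\big). \tag{7}
$$

The sets $\Lambda'$ and $\Lambda^+$ lie in $\nu$ intervals of length $2B$. The at most three recursive calls use tiles shorter than $B$, so the tiles they process have total length $\mathcal O(\nu B)$. By Theorem 3.1, their Steps 1 and 2, together with the computation of $F_w$, take $\mathcal O(\nu Bn\log^3n)$ time. Charge this work, and Step 3, to the present call. The first call itself processes only one tile, in $\mathcal O(n^2\log^3n)$ time.

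Each recursive call either halves the cluster or enters a light child within it. The recursion depth is therefore $\mathcal O(\log n)$. Clusters at the same depth are disjoint, so (7) sums to $\mathcal O(n\min\{1+\bar d,\sqrt K\})$ at each depth. An optimal solution is recovered by following the stored minimizers. Restoring the scale $\mu$, we have proved the following.

**THEOREM 4.1** *On every scenario tree, SCCLS with backlogging can be solved in time*

$$
\mathcal O\big(n^2\min\{1+\bar d/\mu,\ \sqrt T,\ n^{1/4}\}\log^4n\big).
$$

The algorithm permits $b_i=+\infty$, so Proposition 2.2 gives a further consequence.

**COROLLARY 4.1** *On every scenario tree and for arbitrary demands, SCCLS without backlogging can be solved in $\mathcal O(n^2\log^4n)$ time.*

## 5. A Lower Bound for SCCLS

In the *four orthogonal vectors* problem (4-OV), we are given vectors $\mathbf A_a,\mathbf B_j,\mathbf C_k,\mathbf E_e\in\{0,1\}^m$, for $a,j,k,e\in\{1,\dots,N\}$. The question is whether

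$$
\omega(a,j,k,e)=\sum_{\ell=1}^m\mathbf A_a(\ell)\,\mathbf B_j(\ell)\,\mathbf C_k(\ell)\,\mathbf E_e(\ell)
$$

vanishes for some quadruple. We may assume that no $\mathbf E_e$ is the zero vector.

Let $L=N+1$ and $\mu=L^2$. All data will be integers, so by Proposition 2.1 we may restrict production to integers. Every integer stock $X\ge0$ has a unique representation

$$
X=k\mu+r,\qquad r=aL+N-j,\qquad a,j\in\{0,\dots,N\},
$$

and we identify $X$ with $(k,a,j)$. The top of the tree will choose a stock, and hence three vectors. One subtree for each $e$ will then test whether $\omega(a,j,k,e)=0$. We write $[\cdot]$ for the indicator of a condition.

### 5.1 Realizable value functions

A *gadget* is a forest without backlogging, with nonnegative integer data and demands at most $\mu$. Its value at $X$ is its optimal cost when each root receives the stock $X$. It *realizes* $F$ if its value differs from $F$ by a known constant. We use two operations.

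- A disjoint union of gadgets realizes the sum of their functions.
- A *cap* is a new common root with zero demand, zero holding cost and production cost $c$. It turns $G$ into $\min_{0\le x\le\mu}\{c(x)+G(X+x)\}$.

In the final tree, at most $U=4N+2$ caps lie above any gadget supplied by the next lemma, so the stock entering it is at most $U\mu$. Later identities are asserted only for stocks that can reach the gadget in question. The letter $M$ denotes a sufficiently large integer, chosen anew at each use.

**LEMMA 5.1** *Each of the following functions is realized on $0\le X\le U\mu$ by a gadget with depth $\mathcal O(N+p)$ and at most three leaves.*

*(a) $\sum_{t=1}^p w_t\max\{0,\lceil(\tau_t-X)/\mu\rceil\}$, for integers $w_t\ge0$ and $0\le\tau_t\le(U+2)\mu$. This realization is valid for all $X\geq 0$.*

*(b) Any integer function $F$ whose increments $F(X+1)-F(X)$ have period $\mu$ and are nonzero at no more than $p$ points per period.*

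PROOF. (a) Add the multiples of $\mu$ up to $(U+2)\mu$ as thresholds of weight zero, and sort all thresholds. Take a path whose $t$th node has cumulative demand $\tau_t$, setup cost $\sum_{s\ge t}w_s$, and no other cost. A plan with $y_t$ setups among the first $t$ nodes costs $\sum_tw_ty_t$. Feasibility requires $y_t\ge\max\{0,\lceil(\tau_t-X)/\mu\rceil\}$. These lower bounds start at 0 and increase by 0 or 1 at each node, so full batches attain all of them simultaneously.

(b) By separating positive and negative increments, it suffices to treat monotone $F$. If $F$ is nonincreasing, use (a) with one threshold in $((U+1)\mu,(U+2)\mu]$ for each drop. This takes one leaf and is valid for $X\le(U+1)\mu$.

Let $F$ be nondecreasing and nonconstant, and let $\alpha$ be its largest increment. Call $Y$ *marked* if $F(Y+1)>F(Y)$. Set $G(Y)=F(Y)-\alpha Y$ at each marked point, and keep $G$ constant until the next marked point. Then $G$ is nonincreasing and has periodic increments, with at most $p$ drops per period. It is therefore realizable.

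We have $G(Y)+\alpha Y\ge F(Y)$ everywhere, with equality at marked points. The first marked point $Y\ge X$ satisfies $Y\le X+\mu$ and $F(Y)=F(X)$. A cap on $G$ with setup cost 0 and unit cost $\alpha$ thus realizes $F(X)-\alpha X$. Add an isolated node with zero demand and holding cost $\alpha$. □

The next lemma multiplies a function of $k$ by a function of $r$.

**LEMMA 5.2** *Let $S\subseteq\{1,\dots,\mu-1\}$ be a union of $\mathcal O(N)$ intervals, and let $\chi:\{0,\dots,U\}\to\{0,1\}$. A gadget with depth $\mathcal O(N)$ and $\mathcal O(1)$ leaves realizes a function equal to $Q(k)+\chi(k)[r\in S]$ whenever $r\ne0$, where $Q$ is known.*

PROOF. Take integers $V(0)\ge\dots\ge V(U)\ge V(U+1)=0$, and put $Q_V(k)=\sum_{s=k}^UV(s)$. Lemma 5.1(a), with thresholds $(s+1)\mu$ and weights $V(s)-V(s+1)$, realizes $Q_V(\lfloor X/\mu\rfloor)$.

Let $M>Q_V(0)$. Put a cap with setup cost $M$ and unit cost 0 on $Q_V(k)+2M[r\in S]$. If $r\notin S$, it is optimal not to produce. If $r\in S$, it is optimal to move to $(k+1)\mu$, at total cost $M+Q_V(k+1)$. After adding $-M[r\in S]$ by Lemma 5.1(b), we have realized

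$$
Q_V(k)-V(k)[r\in S].
$$

Apply this construction to $S$ with $V_1(k)=U+1-k-\chi(k)$, and to $\{1,\dots,\mu-1\}\setminus S$ with $V_2(k)=U+1-k$. Both sequences are nonnegative and nonincreasing on $\{0,\dots,U\}$. The sum has the required form, with $Q=Q_{V_1}+Q_{V_2}-V_2$. □

For a function $\phi$ on $\{0,\dots,N\}$, define

$$
(\phi\star G)(k,a,j)=\min_{0\le j'\le j}\{\phi(j-j')+G(k,a,j')\}.
$$

**LEMMA 5.3** *Let $\phi$ be integer valued, concave and nondecreasing, with $\phi(0)=0$. A gadget for $G$ can be turned into one for $\phi\star G$ by adding $N$ caps and two gadgets of Lemma 5.1(b) with $p=L$.*

PROOF. Add $M\lfloor X/L\rfloor$ to $G$, where $M$ exceeds $\max G-\min G$. Place $N$ caps on top, one above another. The setup and unit costs of the $t$th cap are the intercept and slope of the line through $(t-1,\phi(t-1))$ and $(t,\phi(t))$. Both are nonnegative.

An optimal plan does not increase $\lfloor X/L\rfloor$, so the caps produce a total $x\le j$. Moving all of this production to a used cap of least unit cost does not increase the cost. By concavity, the least cost of producing $x$ is therefore $\phi(x)$. Finally, add $-M\lfloor X/L\rfloor$ to the resulting function. □

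We apply this lemma with $\phi_0(j)=j(2N+1-j)$. Let $s\ge1$ be an integer, let $u$ take values in $\{0,1\}$, and let $y$ be nonnegative, with $u(0)=y(0)=0$. On $\{0,\dots,N\}$, the increments of $\phi_0$ are at least 2 and its second differences equal $-2$. Hence $s\phi_0+u$ satisfies the hypotheses of Lemma 5.3. Moreover,

$$
\big((s\phi_0+u)\star(s\phi_0+y)\big)(j)=s\phi_0(j)+\min\{u(j),y(j)\}. \tag{8}
$$

The choices $j'=0$ and $j'=j$ give the two terms on the right. Any other choice costs at least $s\phi_0(j)+2$, because $\phi_0(j-j')+\phi_0(j')=\phi_0(j)+2j'(j-j')$.

### 5.2 The reduction

**PROPOSITION 5.1** *4-OV reduces, in $\mathcal O(N^2m)$ operations, to SCCLS without backlogging, with $\mathcal O(N^2m)$ nodes and $\mathcal O(N)$ periods. All data are integers bounded by a polynomial in $Nm$, and all demands are at most $\mu$.*

PROOF. We build the tree from the leaves upward. The formulas in Steps 1 and 2 are for $1\le k\le N$ and $a\ge1$, and we put $\mathbf B_0=0$.

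**Step 1: Test one coordinate.** Lemmas 5.1 and 5.3 realize $\phi_0\star(M[j\ge1])=\phi_0(j)$. For a coordinate $\ell$, add the gadget of Lemma 5.2 with

$$
S=\{aL+N-j:\ a,j\ge1,\ \mathbf A_a(\ell)=1\},
$$

and with $\chi(k)=\mathbf C_k(\ell)$ for $1\le k\le N$ and $\chi(k)=0$ otherwise. The sum is

$$
Q_\ell(k)+\phi_0(j)+[j\ge1]\,\mathbf A_a(\ell)\,\mathbf C_k(\ell).
$$

Apply Lemma 5.3 with $\phi(j)=\phi_0(j)+\mathbf B_j(\ell)$. By (8), the result is

$$
G_\ell=Q_\ell(k)+\phi_0(j)+\mathbf A_a(\ell)\,\mathbf B_j(\ell)\,\mathbf C_k(\ell).
$$

**Step 2: Test one vector $\mathbf E_e$.** Let $s_e\ge1$ be the number of ones in $\mathbf E_e$. Sum copies of $G_\ell$ over these coordinates, and apply Lemma 5.3 with $\phi(j)=s_e\phi_0(j)+[j\ge1]$. By (8), we obtain

$$
G^e=\sum_{\ell:\mathbf E_e(\ell)=1}Q_\ell(k)+s_e\phi_0(j)+\min\{1,\omega(a,j,k,e)\}.
$$

**Step 3: Choose $a$ and $j$.** Let $\Pi(r)=-\sum_es_e\phi_0(j)$ if $a,j\ge1$, and $\Pi(r)=M$ otherwise. This is a sum of $L$ periodic functions, one for each value of $a$, each with $\mathcal O(N)$ nonzero increments per period. Thus $\Pi+\sum_eG^e$ is realizable.

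With a new $M$, add $M\lfloor X/\mu\rfloor$, place a cap of zero cost on top, and subtract $M\lfloor X/\mu\rfloor$. Starting from $k\mu$, this cap chooses the best $r$. The resulting function $G^*$ therefore satisfies, for $1\le k\le N$,

$$
G^*(k\mu)=Q^*(k)+\pi(k),\qquad \pi(k)=\min_{a,j\ge1}\big|\{e:\omega(a,j,k,e)>0\}\big|.
$$

Here $Q^*(k)=\sum_e\sum_{\ell:\mathbf E_e(\ell)=1}Q_\ell(k)$ is known.

**Step 4: Choose $k$ and cancel $Q^*$.** Choose $w_2,\dots,w_{N+1}$ so that $\sum_{t>k}w_t=-Q^*(k)$ for $1\le k\le N$. The top of the tree is a path of caps $t=1,\dots,N+1$, each with setup cost $M$ and unit cost 0, where $M>2(\sum_t|w_t|+\max|G^*|)$. Attach $G^*$ below the last cap. Below cap $t$, also attach a gadget for

$$
\Pi_t(X)=\begin{cases}0&\text{if }t\le N\text{ and }X\equiv-t\pmod\mu\quad\text{(moving)},\\ M+w_t&\text{if }t\ge2\text{ and }X\equiv0\pmod\mu\quad\text{(stopped)},\\ (N+3)M&\text{otherwise.}\end{cases}
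$$

For $1\le k\le N$, let plan $k$ produce $\mu-1$ at caps $1,\dots,k$, produce $k$ at cap $k+1$, and produce nothing at later caps of the path. It ends with stock $k\mu$. Up to the known constant, it costs $(N+2)M+\pi(k)$.

We claim that every other plan pays $M$ at least $N+3$ times. This is clear if the third case of some $\Pi_t$ occurs, so suppose it does not. A moving cap must pay its setup, since the preceding stock is congruent to $0$ or $-(t-1)$. A stopped cap pays $M$ through $\Pi_t$. The number of payments is thus $N+1$ plus the number of stopped caps that produce.

Cap 1 is moving and cap $N+1$ is stopped, and each change from moving to stopped requires production. If there are only $N+2$ payments, there is exactly one such change, say after cap $k$, and no production follows it. The congruences then force the quantities of plan $k$. This proves the claim.

By the choice of $M$, the optimal value is a known constant plus $\min_k\pi(k)$. The 4-OV instance has a solution exactly when $\min_k\pi(k)<N$.

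**Step 5: Count the size.** Above any gadget of Lemma 5.1 there are at most $2N$ caps from Step 1, $N$ from Step 2, one from Step 3 and $N+1$ from Step 4. This gives the promised bound $U$. The tree has depth $\mathcal O(N)$ and $\mathcal O(Nm)$ leaves. Extend all leaves to a common last period by nodes with zero data. There are then $\mathcal O(N^2m)$ nodes.

The large constants are nested to constant depth. Each can be taken to be a fixed polynomial in $Nm$ times the largest number used below it. Hence all data are polynomially bounded and can be written down in $\mathcal O(N^2m)$ operations. □

**THEOREM 5.1** *Assuming SETH, there is no $\epsilon>0$ for which SCCLS can be solved in $\mathcal O(n^{2-\epsilon})$ time. This holds with or without backlogging, even if all setup costs are positive, all demands are at most $\mu$, $T=\mathcal O(\sqrt n)$, and the data are integers of $\mathcal O(\log n)$ bits.*

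PROOF. The instance of Proposition 5.1 has $n=\Omega(N^2)$, so $T=\mathcal O(\sqrt n)$. We may assume that each coordinate is used by some $\mathbf E_e$, so that $m\le n$ and the data have $\mathcal O(\log n)$ bits.

To make the setup costs positive, multiply all costs by $n+1$ and add 1 to each setup cost. Dividing the new optimum by $n+1$ and rounding down recovers the old one. To allow backlogging, let each $b_i$ exceed the cost of producing at capacity everywhere. An integer optimal solution then has no backlog.

Now follow Williams [22]. Given a CNF formula with $v$ variables and $m$ clauses, split the variables into four equal groups, adding dummy variables if necessary. For each of the $N=2^{\lceil v/4\rceil}$ assignments to a group, form the vector marking the clauses it does not satisfy. The formula is satisfiable exactly when this 4-OV instance has a solution. An $\mathcal O(n^{2-\epsilon})$ algorithm for SCCLS would therefore decide satisfiability in $2^{(1-\epsilon/2)v}\,\mathrm{poly}(v,m)$ time for every clause width. SETH asserts that no such algorithm exists. □

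## 6. Conclusions

We developed an $\mathcal O(n^2\log^4n)$ algorithm for SCCLS on arbitrary scenario trees, in the cases where backlogging is forbidden or the average demand is $\mathcal O(\mu)$. In both cases the exponent is optimal under SETH. The algorithm avoids the full table of states because the cost of an additional batch lies between two consecutive full-batch costs, whatever the size of the partial batch. The lower bound shows that a tree can use the number of whole batches in stock and the remainder as independent pieces of information.

One gap remains. With backlogging and unrestricted demands, our upper bound is $\mathcal O(n^{9/4}\log^4n)$, while the conditional lower bound is quadratic. One way to close it would be to extend Theorem 3.1 to clusters whose inventory costs have breakpoints at widely scattered levels.

## Appendix A. Proof of Proposition 2.3

Write $c_i(x)=\gamma_ix+\rho_i(x)$. Each $\rho_i$ is concave on $[0,1]$ and vanishes at both endpoints, so it is nonnegative. The exchange argument below uses only these facts and the convexity of $f_i$. They are preserved by the reflection $x\mapsto1-x$ of all production quantities.

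**LEMMA A.1** *If the quantities $x_i$ on a set of nodes sum to at least 1, they can be lowered within $[0,1]$ by a total of exactly 1 without increasing $\sum\rho_i(x_i)$. If the quantities $1-x_i$ sum to at least 1, the $x_i$ can likewise be raised by a total of exactly 1.*

PROOF. By reflection, it suffices to prove the first statement. Take a minimal subset whose sum is at least 1. Let it have $p$ members and sum $1+s$. If $s=0$, set all its quantities to zero.

Otherwise $p\ge2$, and minimality gives $s<x_i<1$ for each member. Let $j$ be a member minimizing $\xi=\rho_j(x_j)/(1-x_j)$. Concavity and $\rho_j(1)=0$ give

$$
\rho_j(s)\le\xi(1-s)\le\xi(p-1-s)=\xi\sum_i(1-x_i)\le\sum_i\rho_i(x_i),
$$

with sums over the subset. Set $x_j$ to $s$ and the other members to zero. □

Let $\eta=\lceil\sqrt n\rceil$. Among the optimal solutions of (1), choose $X$ to minimize $\sum_i|e_i|$, where $e=X-\bar X$. Note that $|e_i-e_{i^-}|\le1$.

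Call a node *tall* if it starts a downward path with $\eta$ nodes. If there is no tall node, then $|e_i|\le T<\eta$. Otherwise the tall nodes form a subtree containing the root, and every other node is at most $\eta-1$ steps below a tall node. It suffices to prove $|e_v|<3\eta$ for tall $v$.

The tall subtree has at most $n/\eta\le\eta$ leaves. Partition it into *chains* by deleting the edges from each node with two or more tall children to those children. Every downward path meets at most $\eta$ chains.

By reflection, suppose for a contradiction that $e_v\ge3\eta$ for some tall $v$.

*Removing one unit.* Let $m_i=x_i$ if $\bar x_i<1$, and $m_i=0$ otherwise. Then $e_i-e_{i^-}\le m_i$. The chains cut the path from the root to $v$ into at most $\eta$ pieces. Let $a$ be the last node of this path for which the sum of the $m_i$, from $a$ to the end $w$ of its piece, is at least 1. Such a node exists, since otherwise $e_v<\eta$.

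After $a$, each piece contributes less than 1. Hence $e_i>e_v-\eta\ge2\eta$ for all nodes from $a$ to $w$. Use Lemma A.1 to remove one unit from those of them with $\bar x_i<1$.

*Restoring the unit.* Let $m_i'=1-x_i$ if $\bar x_i>0$, and $m_i'=0$ otherwise. Then $e_{i^-}-e_i\le m_i'$. The chains cut the tall proper descendants of $w$ into pieces. On every downward sequence of pieces, take the first one, if any, whose $m_i'$ sum to at least 1. Within it, take the shortest initial segment with this property. Use Lemma A.1 to add one unit at the nodes of that segment with $\bar x_i>0$. A downward path meets at most one such segment.

Let $X'$ be the new plan and $\delta=X-X'$. Then $0\le\delta_i\le1$ for all $i$, and $\delta_w=1$. We claim that

$$
\delta_i>0\quad\text{implies}\quad e_i>1. \tag{9}
$$

The nodes from $a$ to $w$ lie in one chain. Thus a tall node with $\delta_i>0$ is either one of them or a descendant of $w$ reached before a restoring segment is completed. In the latter case, each piece between $w$ and $i$ contributes less than 1 to the sum of the $m'$ values, so $e_i>e_w-\eta>\eta$. In both cases $e_i>\eta$. A node that is not tall has the same $\delta$ as its nearest tall ancestor, which is at most $\eta-1$ steps above it. This proves (9).

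Let $\Psi$ be the objective of the relaxation. For small $\varepsilon>0$, the plan $\bar X+\varepsilon\delta$ is feasible. Indeed, it raises production only where $\bar x_i<1$, lowers it only where $\bar x_i>0$, and each of its coordinates lies between $\bar X_i$ and $X_i$. By (9) and convexity,

$$
f_i(X_i)-f_i(X_i-\delta_i)\ge\frac{f_i(\bar X_i+\varepsilon\delta_i)-f_i(\bar X_i)}{\varepsilon}.
$$

Summing over $i$ and adding the linear production costs gives

$$
\Psi(X)-\Psi(X')\ge\frac{\Psi(\bar X+\varepsilon\delta)-\Psi(\bar X)}{\varepsilon}\ge0.
$$

By Lemma A.1, $\sum_i\rho_i(x_i)$ has not increased either. Hence $X'$ is optimal for (1). By (9) and $\delta_w=1$, it is strictly closer to $\bar X$ than $X$ is, contradicting the choice of $X$. □
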